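\documentclass[12pt]{amsart}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{corr}{Corollary}

\newcommand{\Lc}{\mathsf{L}}
\newcommand{\Rc}{\mathsf{R}}

\begin{document}

\title{Slowly observable graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In an observable edge-colored graph, a moving agent can deduce its
position from the last $T$ colors it has seen. For a strongly
connected graph with $n$ nodes and $k$ colors, the smallest such $T$
lies between $\log_k n$ and $n^2$. Jungers and Blondel asked how to
choose the colors so as to minimize it. We prove that, for every fixed
$k\geq2$, it is NP-hard to tell whether the best coloring has
$T=O(\log n)$ or $T=\Omega(n^2)$, even when an observable $k$-coloring
is supplied with the graph. Unless P$=$NP, the best polynomial-time
approximation ratio in this setting is therefore $\Theta(n^2/\log n)$,
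and it is achieved by returning the supplied coloring. The same holds
for colors on the nodes. We also construct graphs in which one
additional color brings the optimal time down from quadratic to
logarithmic, and graphs that can be made observable with $k$ colors
but need quadratic time with any number of colors below
$\lfloor 3k/2\rfloor$.
\end{abstract}

\maketitle

\section{Introduction}

An agent travels along the edges of a directed graph. It has a map of
the graph, but all it sees of its own trip is the color of each edge it
takes. Following Jungers and Blondel \cite{JB}, we call the colored
graph \emph{observable} if, for some $T$, any $T$ consecutive colors
reveal the node that the agent has reached. The smallest such $T$ is
the \emph{localization time}.

This time depends heavily on the coloring. Take a directed cycle with
$n=2^j$ nodes. If one edge is dashed and all the others are solid, the
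agent may need $n-1$ observations. If solid and dashed edges follow a
de Bruijn sequence, then $j$ observations are always enough. No
coloring does better, because $k$ colors produce only $k^T$ sequences
of length $T$. At the other extreme, it is shown in \cite{JB} that the
localization time of an observable graph is less than $n^2$, and that
there are colored graphs for which it is of that order.

Those slow examples come with their colors. A designer who chooses the
colors could hope to avoid such behavior, as on the cycle. The last
question in \cite{JB} asks how to assign a given number of colors,
known to be sufficient for observability, so that the localization time
is as small as possible.

In this paper we show that essentially nothing can be guaranteed beyond
the two bounds above. We first give simple graphs that can be made
observable with $k$ colors, but in which \emph{every} coloring with
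fewer than $\lfloor 3k/2\rfloor$ colors needs quadratic time. Our main
result is that, for every fixed $k\geq 2$, it is NP-hard to tell
strongly connected graphs whose best $k$-coloring has logarithmic time
from those whose best $k$-coloring has quadratic time. The difficulty
does not lie in finding an observable coloring, since one is included
in the input. Returning this coloring unchanged is thus, up to a
constant factor, the best possible polynomial-time approximation
algorithm, unless P$=$NP. The main tool is a construction that makes an
uncolored graph behave as if some of its colors had been prescribed.

These results are related to earlier work on automata and on sensor
design, which we now review.

Observable graphs are a special kind of local automata. B\'eal and
Senellart \cite{BS} proved that the synchronization delay of a
deterministic local automaton can be quadratic even on two letters. Our
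reduction contains a slow automaton of this kind, for which we claim no
novelty. The work lies in preventing the designer from recoloring it.

On the design side, Jungers and Blondel \cite{JB} proved that it is
NP-hard to minimize the number of node colors for observability, and
the number of edge colors for partial observability. Chilenski et
al.\ \cite{CCDKR} proved NP-completeness for a problem in which
indicator nodes are inserted in a colored graph. These results do not
concern the localization time. Han, Suri and Yan \cite{HSY} bound the
number of colors needed to localize an agent quickly in lattice graphs.
We know of no earlier bound on the approximability of the localization
time beyond the trivial one.

There is also an analogy with road coloring. It is NP-hard in general
to decide whether a graph can be colored so as to have a short
synchronizing word \cite{Roman}, and the length of the shortest
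synchronizing word of a given automaton is NP-hard to approximate
within $n^{1-\varepsilon}$ \cite{GS}. In those problems \emph{one} word
has to determine the position. Here \emph{all} words of a given length
have to do so.

Section \ref{sec-slow} contains the definitions and the graphs that are
slow for every coloring. Section \ref{sec-force} explains how to force
colors. Section \ref{sec-hard} proves the hardness result and its
corollaries, and Section \ref{sec-conc} lists some open questions.

\section{Graphs that are slow for every coloring}\label{sec-slow}

Graphs are finite and directed. They may have loops, but they have no
parallel edges unless we call them multigraphs. Paths may repeat nodes
and edges, and a closed path has a distinguished starting node. A
\emph{$k$-coloring} gives each edge one of $k$ colors. (Allowing several
colors on an edge, as in \cite{JB}, never helps the designer.) The
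\emph{word} of a path is its sequence of colors, and $\delta_w(V)$ is
the set of end nodes of the paths with word $w$. Note that
$\delta_{w'w}(V)\subseteq\delta_w(V)$.

The \emph{localization time} of a coloring is the least $T$ such that
$|\delta_w(V)|\leq1$ for all words $w$ of length $T$. It is infinite if
there is no such $T$, and the coloring is \emph{observable} if it is
finite. We write $T_k(G)$ for the least localization time of a
$k$-coloring of $G$.

A coloring is \emph{deterministic} if the edges leaving any node have
distinct colors. A \emph{separated pair} consists of two paths that
have the same word and are at different nodes at every instant. In a
deterministic coloring, two paths with the same word stay together once
they meet. The localization time is then the least $T$ for which there
is no separated pair of length $T$.

We use three facts from \cite[Theorem 1, Corollary 1 and Theorem
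3]{JB}. An observable coloring of a strongly connected graph with $n$
nodes is deterministic, its localization time is at most $n^2-n$, and
this time can be computed in polynomial time. Since every node of such
a graph ends a path of any given length, every observable $k$-coloring
has a localization time $T$ with
\begin{equation}\label{eq-range}
\log_k n\leq T<n^2 .
\end{equation}

Our first example rests on a simple remark: two nodes whose out-degrees
add up to more than the number of colors must share an outgoing color.
We use two rings in which most nodes have large out-degree. The
exceptional positions form a set whose differences cover the whole ring
while its sums miss a long interval. Sets with this property go back to
Haight \cite{Haight}.

\begin{theo}\label{theo-rings}
For all $k\geq2$ and $h\geq3$ there is a strongly connected graph $G$
with $O(kh)$ nodes that has an observable $k$-coloring, and such that
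$T_K(G)>4h(h-2)$ for every $K<\lfloor3k/2\rfloor$.
\end{theo}

\begin{proof}
Among $k$ colors, choose disjoint sets $A$ and $B$ of size
$\lfloor k/2\rfloor$. For $0\leq i\leq4h$, let $C_i=A$ if
$1\leq i\leq h$, let $C_i=B$ if $i\in\{0,2h+1\}$, and let $C_i$ contain
all $k$ colors otherwise. The small sets are thus those with index in
$F=\{0,1,\dots,h\}\cup\{2h+1\}$.

Put $P=4h+1$. The first ring has layers indexed modulo $P$, with all
edges from layer $i$ to layer $i+1$. The second ring has layers indexed
modulo $4h$, with all edges from layer $i$ to layer $i-1$. In both
rings, layer $i$ has one node for each color of $C_i$, and the edges
entering this node get that color. Fix $a\in A$ and $b\in B$. We add a
path with word $a^Pb^P$ from a node in layer $4h$ of the first ring to
the second ring, and a path with word $b^Pa^P$ from a node in layer $2$
of the second ring to the first ring. We call these two paths
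\emph{links}. The graph is strongly connected and its coloring is
deterministic.

Let us check that it is observable. Take any path with word $a^Pb^P$,
and suppose that its middle node lies in a ring. No path inside a ring
has word $a^P$ or $b^P$. So the path enters this ring by a link edge of
color $a$ and leaves it by a link edge of color $b$, which neither ring
allows. The middle node is therefore inside a link, and it can only be
the middle of the first link. The word $b^Pa^P$ is treated in the same
way. It follows that a path of a separated pair never traverses a whole
link. Apart from its first and last $2P$ steps, it stays in one ring.

Two paths with the same word in the same layer meet after one step. If
they are in different layers of the same ring, their layers differ by a
constant in $\{1,\dots,2h\}$, up to sign. Each of these numbers is the
difference between the index of an $A$-layer and that of a $B$-layer,
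up to sign, so the paths see different colors within one lap. If they
are in different rings, then one eventually enters an $A$-layer while
the other enters a $B$-layer, because $P$ and $4h$ are coprime. Hence
separated pairs have bounded length.

Now take any observable $K$-coloring with $K<k+\lfloor k/2\rfloor$. It
is deterministic. We build one path in each ring. At step
$t=0,1,\dots$, the first path enters layer $t-1$ modulo $P$ and the
second enters layer $-t$ modulo $4h$. Unless both indices are in $F$,
the two layers have more than $K$ nodes in total, so the step can be
made with a common color. Suppose that the indices are $f,f'\in F$ and
that $t<4h(h-2)$. Then $t+f'=4hj$ with $0\leq j\leq h-2$, and
\[
f+f'\equiv 4hj-1\equiv 4h-j \pmod P .
\]
The right-hand side lies between $3h+2$ and $4h$. But a sum of two
elements of $F$ is at most $3h+1$ or is equal to $4h+2\equiv1$. This
contradiction shows that the first $4h(h-2)$ steps can all be made.
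\end{proof}

\section{Forcing the colors of a graph}\label{sec-force}

The graphs of Theorem \ref{theo-rings} are slow for a reason that is
easy to detect. For a hardness result we need finer control over the
colorings, and it is convenient to start from a graph in which most
colors are prescribed.

A \emph{template} with colors $1,\dots,q$ is a strongly connected
multigraph with two kinds of nodes. A \emph{fixed} node has $q$
outgoing edges, with prescribed colors $1,\dots,q$. A \emph{free} node
has a single outgoing edge, called a \emph{free edge}, which has no
color. We assume that at least one node is fixed. A \emph{completion}
is obtained by giving each free edge one of the $q$ colors, and by
exchanging the colors $q-1$ and $q$ at any set of fixed nodes. It is
\emph{plain} if no exchange is made. Completions are deterministic.

\begin{theo}\label{theo-force}
Fix $q\geq2$. Given $k\geq2$ and a template $H$ with $q$ colors, $N$
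nodes and diameter $D\geq1$, one can construct in time polynomial in
$N$ and $k$ an uncolored strongly connected graph $G$, with between $N$
and $O(N)+k$ nodes, that has the following properties.
\begin{enumerate}
\item[(a)] From a plain completion of $H$ with finite localization time
$T$, one can compute in polynomial time a $k$-coloring of $G$ with
localization time $O(T+D)$.
\item[(b)] If a plain completion has finite localization time $T$ once
one free edge is deleted, then $T_{k+1}(G)=O(T+D)$.
\item[(c)] If $G$ has a $k$-coloring with finite localization time $T$,
then $H$ has a completion with localization time at most $T$.
\end{enumerate}
The implied constants depend only on $q$.
\end{theo}

We encode the colors of $H$ by binary words, and we attach a part that
can read everything except long sequences of codewords. This part is a
pattern-matching automaton in the style of \cite{KMP}. However it is
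recolored, it keeps its number of closed paths, and this turns out to
leave only $q$ words for the edges of $H$. Counting closed paths is a
classical way to obtain restrictions on codings in symbolic dynamics;
see \cite{Krieger}.

\begin{proof}
\emph{The construction.} Let $s=q+2$, $m=2s$ and $L=2m(2D+1)$. For
$1\leq c\leq q$ define
\[
y_c=1^c\,0\,1^{s-1-c},\qquad x_c=y_c\,0^s .
\]
The words $x_c$ have length $m$, and we call them \emph{codewords}.
Choose a node $o$ of $H$. Let $H^+$ be obtained from $H$ by adding fixed
nodes $r_0,\dots,r_L$, where all $q$ edges of $r_i$ go to $r_{i+1}$ for
$i<L$, and all those of $r_L$ go to $o$.

We describe $G$ together with \emph{standard colors} in
$\{0,\dots,k-1\}$. Each node $v$ of $H^+$ is replaced by a path
$v^0\to v^1\to\dots\to v^s$ with word $0^s$. This path is the
\emph{stem} of $v$, and $v^s$ is called a \emph{junction}. Each edge
$(u,v)$ of $H^+$ is replaced by a path of length $s$ from $u^s$ to
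$v^0$. If the edge has prescribed color $c$, this path has word $y_c$.
The $q$ paths that leave a fixed node are merged along the common
prefixes of their words. Thus the paths for colors $c<c'$ share exactly
their first $c$ edges. The path of a free edge will get the word $y_c$
when a completion gives the color $c$ to this edge. All edges defined
so far are called \emph{regular}.

Put $p_1=r_0^0$ and add new nodes $p_2,\dots,p_{k-1}$. The \emph{lobby}
consists of the nodes $p_j$ and the stem of $r_0$. Let $S$ consist of
the lobby, the stems of all the $r_i$, and the inner nodes of the paths
that replace the edges leaving the $r_i$.

For a node $x$, set $z(x)=i$ if $x=v^i$ lies on a stem. For any other
node, set $z(x)=1$ if it is entered by a regular edge of color $0$, and
$z(x)=0$ otherwise. For each $x\in S$ and each color $j$ that does not
yet leave $x$, we add a \emph{return edge} of color $j$. It goes to
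$p_j$ if $j\neq0$, and to $r_0^{\min(z(x)+1,s)}$ if $j=0$. We add one
more return edge, of color $1$, from $o^0$ to $p_1$.

This completes $G$. It is strongly connected and has the stated size.
All edges entering a given node of $S$ have the same standard color, so
the return edges do not create parallel edges. Every node of $S$ has
out-degree exactly $k$.

\medskip
\emph{Proof of (a) and (b).} Give $G$ the standard coloring defined by
the completion. It is deterministic. An edge of nonzero color sets $z$
to $0$, and an edge of color $0$ changes $z$ to $\min(z+1,s)$. The
junctions are the nodes with $z=s$.

Consider a separated pair of length at least $s+m$. From time $s$ on,
its two paths have the same value of $z$. Suppose that they visit no
junction from time $s$ to time $s+m$. Regular edges lead to a junction
in fewer than $m$ steps, so both paths take a return edge during this
period. They then stay in the lobby, which can only be left through the
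junction $r_0^s$. A node of the lobby is determined by $z$ and by the
last color, so the paths meet, a contradiction. Hence both are at
junctions at some common time $t_0\leq s+m$.

After a junction, a path follows regular edges exactly as long as its
colors form a prefix of a codeword. At the first deviation, our two
paths would take return edges with the same color and the same $z$, and
they would meet. So from time $t_0$ on they spell codewords, and their
successive junctions form a separated pair in $H^+$. This pair is in
$H$ after $L+1$ steps, so its length is less than $L+1+T$. The
localization time of $G$ is therefore at most $m(T+L+3)$, which proves
(a).

For (b), give a new color to one edge of the path that replaces the
deleted free edge. A separated pair cannot use an edge whose color is
unique, and the same argument applies.

\medskip
\emph{Closed paths inside $S$.} The standard colors inside $S$ do not
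depend on a completion. The argument above shows that separated pairs
inside $S$ have bounded length. Hence distinct closed paths of length
$m$ inside $S$ have distinct standard words. None of these words is a
rotation of a codeword $x_c$. Indeed, a path with word $x_cx_c\cdots$ is
at a junction after $m$ steps, and then follows regular edges until it
leaves $S$. The codewords have $qm$ distinct rotations, since each has
a single run of $s$ zeros. We conclude that
\begin{equation}\label{eq-count}
\text{$S$ contains at most $k^m-qm$ closed paths of length $m$.}
\end{equation}
This is a statement about the uncolored graph.

\medskip
\emph{Proof of (c).} Fix any $k$-coloring of $G$ with finite
localization time $T$. From now on, all words refer to this coloring.
It is deterministic, so every color leaves every node of $S$. For a
nonempty word $w$, we can therefore follow $w^\infty=www\cdots$ from
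$r_0^s$ for as long as we remain in $S$. We say that $w$ \emph{escapes}
if this path leaves $S$.

Suppose that $w$ does not escape. The sets $\delta_{w^j}(V)$ are nested
and contain a node of $S$, so for all large $j$ they are equal to a
single set $\{x\}$ with $x\in S$. Then $w$ is the word of a closed path
inside $S$, and every closed path with word $w$ starts at $x$. Using
\eqref{eq-count}, we obtain two facts:
\begin{enumerate}
\item[(i)] at least $qm$ words of length $m$ escape;
\item[(ii)] the word of any closed path that starts outside $S$ escapes.
\end{enumerate}

For $0\leq i<L$, let $X_i$ be the set of words of the $q$ regular paths
from $r_i^s$ to $r_{i+1}^s$. A path from $r_0^s$ that leaves $S$ takes
only regular edges between its last visit to $r_0^s$ and its exit. So
if $w$ escapes, then $w^\infty$ has a factor (a block of consecutive
letters) in $X_0X_1\cdots X_{L-1}$. When $|w|=m$, this means that one
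rotation of $w$ belongs to all the sets $X_i$. By (i), the escaping
words of length $m$ meet at least $q$ rotation classes. Since
$|X_i|\leq q$, all the $X_i$ are equal to one set $X$ of $q$ words.
These words have the same last $s$ letters, namely the colors of the
stem of $r_1$.

We now turn to the part of $G$ that comes from $H$. For each edge $e$
of $H$, choose a closed path of $H$ that starts at $o$, contains $e$,
and has length at most $2D+1$. Let $w_e$ be the word of the
corresponding regular closed path from $o^s$. We number the letters of
a word from $0$. If $m$ divides $|w|$, we call a residue $\varphi$
modulo $m$ a \emph{phase} of $w$ if every factor of length $m$ of
$w^\infty$ that starts at a position congruent to $\varphi$ is in $X$.

We claim that the words $w_e$ have a common phase. If not, choose for
each $\varphi\in\{0,\dots,m-1\}$ an edge $e_\varphi$ such that $\varphi$
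is not a phase of $w_{e_\varphi}$, and let
\[
w=w_{e_0}^2\,w_{e_1}^2\cdots w_{e_{m-1}}^2 .
\]
This word escapes by (ii), so $w^\infty$ has a factor in $X^L$. As
$|w|\leq mL$, this factor covers a full period, and so $w$ has a phase
$\varphi$. Every factor of length $m$ of $w_{e_\varphi}^\infty$ occurs
in $w_{e_\varphi}^2$, and hence in $w$, at the same position modulo
$m$. Thus $\varphi$ is a phase of $w_{e_\varphi}$, a contradiction.

Let $\varphi$ be a common phase. Since $m=2s$, there are
$i,j\in\{0,\dots,s\}$ with $\varphi-j\equiv-i$ modulo $m$. Let $Y$ be
the set of $q$ words obtained from those of $X$ by moving the last $j$
letters to the front. These $j$ letters are the same for all words of
$X$. Consequently, every factor of length $m$ of $w_e^\infty$ that
starts at a position congruent to $-i$ is in $Y$. For an edge $e=(u,v)$
of $H$, let $\omega(e)$ be the word of the regular path of length $m$
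that goes from $u^{s-i}$ to $v^{s-i}$ along $e$. We have just shown
that $\omega(e)\in Y$.

Consider a fixed node of $H$, and two of its edges with prescribed
colors $c<c'$. The corresponding paths share $i+c$ edges and then
split. By determinism, the longest common prefix of their words has
length exactly $i+c$. So the $q$ edges of this node receive the $q$
words of $Y$. Moreover, the longest prefix that the word of edge $c$
shares with another word of $Y$ has length $i+\min(c,q-1)$. For
$c\leq q-2$ this property identifies one word of $Y$, which does not
depend on the node. We give this word the number $c$, and we number the
two remaining words $q-1$ and $q$.

Coloring each edge $e$ with the number of $\omega(e)$ now gives a
completion of $H$. A separated pair of length $T$ in this completion
would give two paths of length $mT$ in $G$ with the same word and
different end nodes. There are no such paths, and (c) follows.
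\end{proof}

\section{Minimizing the localization time is hard}\label{sec-hard}

We can now prove that the two ends of the range \eqref{eq-range} are
hard to tell apart. The template that we use contains an automaton
that can be colored so as to be fast or slow. It also contains a
checker, which destroys observability unless either this automaton has
its slow coloring or some other free edges encode a solution of an
NP-complete problem.

\begin{theo}\label{theo-main}
There are absolute constants $c_1,c_2>0$ such that the following
problem is NP-hard for every fixed $k\geq2$. Given a strongly connected
graph $G$ with $n$ nodes and an observable $k$-coloring of $G$,
distinguish between
\[
T_k(G)\leq c_1\log n\qquad\text{and}\qquad T_k(G)\geq c_2\,n^2 .
\]
\end{theo}

\begin{proof}
We reduce from 3-COLORABILITY of undirected graphs of maximum degree
at most four, which is NP-complete \cite{GJS}. Let $\Gamma$ be such a
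graph. Number its vertices greedily with $1,\dots,5$ so that neighbors
get different numbers, and orient each edge toward the larger number.
An oriented path then has at most five vertices. Let
$h=\max(|V(\Gamma)|,k,16)$, $\ell=\lceil\log_2 2h\rceil$ and
$d=\lceil\log_2 3h\rceil$.

\medskip
\emph{The template.} We use the $q=13$ colors
\[
a,\ b,\ \#,\ \sigma,\ \tau,\ \alpha,\ \beta,\ 1,\ 2,\ 3,\ 4,\ \Lc,\ \Rc ,
\]
where $\Lc$ and $\Rc$ are the two that may be exchanged. The template
$H$ has five pieces, and the first three form its \emph{main part}.
Every node that is not the origin of a free edge is fixed.

The \emph{counter} has two chains $u_0,u_1,\dots,u_h$ and
$v_h,v_{h-1},\dots,v_0$. In each chain, a node is joined to the next
one by a path of two edges, the first of color $a$ and the second free.
There are edges of color $b$ from $v_0$ to $u_0$, and from $u_i$ to
$v_{i+1}$ for $\ell\leq i<h$.

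The \emph{copy of $\Gamma$} has a free edge $x^-\to x^+$ for each vertex
$x$, and an edge $x^+\to y^-$ for each oriented edge $(x,y)$. The edges
of the latter kind that leave $x^+$ get distinct colors in
$\{1,2,3,4\}$. Paths in this piece have length at most $9$.

The \emph{selector} has a node $o$ with a free edge, the \emph{gate},
to the root of a complete binary tree of depth $d$. The two tree edges
leaving each inner node have colors $\Lc$ and $\Rc$. Each free edge of
the first two pieces is assigned its own leaf; there are at most $3h$
such edges. We join this leaf to the origin of the free edge, with
color $\sigma$ for the counter and $\tau$ for the copy of $\Gamma$. We
join the end of the free edge to $o$ with color $\#$.

To define the \emph{checker}, call a word \emph{bad} if it has one of
the forms
\begin{align*}
& g\,\pi\,\sigma\,c\,\# && \text{with } g\neq b \text{ and } c\neq a,\\
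& b\,\pi\,\tau\,c\,\lambda\,c'\,\# && \text{with } c=c'
  \text{ or } \{c,c'\}\not\subseteq\{1,2,3\}.
\end{align*}
Here $g,c,c'$ are colors, $\pi\in\{\Lc,\Rc\}^d$ and
$\lambda\in\{1,2,3,4\}$. The checker has a node for each proper prefix
of a bad word, where we identify prefixes that become equal when $\Rc$
is replaced by $\Lc$. The empty prefix is denoted by $o'$. There is an
edge of color $c$ from $y$ to $yc$ whenever $yc$ is a prefix of a bad
word, with the convention that a complete bad word stands for $o'$. The
checker has $O(d)$ nodes, and exchanges of $\Lc$ and $\Rc$ do not affect
it.

Finally, the \emph{trap} is a path $t_0\to t_1\to t_2\to t_3$ of three
free edges. The node $t_3$ has an edge of color $a$ to $o$ and an edge
of color $b$ to $o'$. For each fixed node and each color that does not
yet leave it, we add an edge of this color to $t_0$.

Every node reaches $t_0$, and is reached from $t_0$, in $O(d)$ steps.
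So $H$ is a template with $\Theta(h)$ nodes and diameter $O(\log h)$.

\medskip
\emph{If $\Gamma$ is not 3-colorable, every completion is slow.} Take
an observable completion. No closed path from $o$ has a bad word $w$,
since otherwise $o$ and $o'$ would both lie in $\delta_{w^j}(V)$ for
all $j$. Suppose that the gate has color $b$. For each oriented edge
$(x,y)$ of $\Gamma$, consider the closed path that goes from $o$ down
the tree, through $x^-,x^+,y^-,y^+$, and back to $o$. Its word is not
bad, so the free edges of $x$ and $y$ have distinct colors in
$\{1,2,3\}$. This would make $\Gamma$ 3-colorable.

The gate therefore has another color. The closed paths from $o$ through
one free edge of the counter now show that all these edges have color
$a$. For $\ell\leq i<h$, the word $a^{2i}b$ then leads from $u_0$ to
$v_{i+1}$ and from $v_i$ to $u_0$. Concatenating these words, we obtain
a separated pair that starts at $\{u_0,v_\ell\}$ and has length
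\[
\sum_{i=\ell}^{h-1}(2i+1)=h^2-\ell^2\geq h^2/2 .
\]

\medskip
\emph{Two plain completions.} In both of them, the trap has the word
$\alpha\beta\beta$. In the \emph{slow} completion, the gate and the
free edges of the counter have color $a$, and the edges $x^-\to x^+$
have color $1$. The \emph{fast} completion is defined when $\Gamma$ is
3-colorable. Its gate has color $b$, and its edges $x^-\to x^+$ carry a
proper coloring of $\Gamma$ by $1,2,3$. The $2h$ free edges of the
counter, listed along the first chain and then along the second, carry
a word over $\{1,2\}$ whose factors of length $\ell$ are all different.
A prefix of a de Bruijn sequence is such a word. In either completion,
no path of the main part that starts at $o$ has a bad word.

We bound the length of a separated pair in these two completions. The
word $\alpha\beta\beta$ can be read only from $t_0$. Indeed, $\beta$
cannot be read at $t_0$, and from any other node the color $\alpha$ can
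only lead to $t_0$, or to a node of the checker from which $\beta$ leads
to $t_0$. So, once we remove the first three and the last three steps
of a separated pair, both paths avoid the trap. Each of them then stays
in the main part or stays in the checker. There are three cases.

Suppose that both paths are in the checker. Within $d+5$ steps the
first is at $o'$. It then reads the first $d+2$ letters of a bad word,
which end with two letters of $\{\Lc,\Rc\}$ followed by $\sigma$ or
$\tau$. In a concatenation of bad words, such a factor can end only at
the $(d+2)$th letter of a bad word. So the second path was at $o'$ at
the same time as the first. The pair thus has length $O(d)$.

Suppose that exactly one path is in the checker. Within $3(d+6)$ steps
it reads two consecutive bad words. The first ends with $\#$, which
brings the other path to $o$, and from there the second cannot be read.
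Again the length is $O(d)$.

Suppose that both paths are in the main part. They do not read $\#$,
which would bring both to $o$. If their length is at least $d+12$, they
are therefore both in the counter from time $d+2$ on. It remains to
study separated pairs in the counter.

In the slow completion, a path in the counter makes at most $2h$
consecutive steps without reading $b$. Just after a $b$, a separated
pair is at $\{v_i,v_j\}$ with $i\neq j$, or at $\{u_0,v_j\}$. In the
first case the two paths cannot read another $b$ together. In the
second case the next $b$, if there is one, takes them to
$\{u_0,v_{j+1}\}$. The length of the pair is thus bounded, and the slow
completion is observable.

In the fast completion, we use the fact that any two letters $b$ on a
path in the counter have at least $2\ell$ steps between them. A path of
length $4\ell$ thus has $2\ell$ consecutive steps in one chain. These
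contain $\ell$ consecutive free edges, whose colors determine their
position. So the counter has no separated pair of length $4\ell$, and
the fast completion has localization time $O(\log h)$.

\medskip
\emph{The reduction.} Let $G$ be the graph that Theorem
\ref{theo-force} associates with $H$. It has $n=\Theta(h)$ nodes. Part
(a), applied to the slow completion, provides an observable
$k$-coloring in polynomial time. If $\Gamma$ is 3-colorable, then part
(a), applied to the fast completion, gives $T_k(G)=O(\log n)$.
Otherwise part (c) gives $T_k(G)\geq h^2/2=\Omega(n^2)$. All the
constants are absolute, because $q=13$ and $h\geq k$.
\end{proof}

This determines how well the localization time can be approximated.

\begin{corr}\label{cor-ratio}
Fix $k\geq2$. Given a strongly connected graph $G$ with $n$ nodes and
an observable $k$-coloring, one can find in polynomial time a
$k$-coloring whose localization time is within a factor $n^2/\log_k n$
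of $T_k(G)$. There is an absolute constant $c>0$ such that the factor
$c\,n^2/\log n$ cannot be achieved in polynomial time, unless
$\mathrm{P}=\mathrm{NP}$.
\end{corr}

\begin{proof}
By \eqref{eq-range}, the supplied coloring achieves the first factor.
Take $c<c_2/c_1$. Given an algorithm with factor $c\,n^2/\log n$, we
could separate the two cases of Theorem \ref{theo-main} by computing the
localization time of its output.
\end{proof}

Jungers and Blondel also consider colors on the nodes, where the agent
sees the color of each node that it enters.

\begin{corr}
Theorem \ref{theo-main} and Corollary \ref{cor-ratio} also hold for node
colorings, with constants that may depend on $k$.
\end{corr}

\begin{proof}
Let $G$ be a graph produced by the reduction, and let $G^*$ be its line
graph. The nodes of $G^*$ are the edges of $G$, and $e$ is joined to
$e'$ when $e'$ starts where $e$ ends. The out-degrees of $G$ are at most
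$k$, so $G^*$ is a strongly connected graph with between $n$ and $kn$
nodes. The node colorings of $G^*$ are the edge colorings of $G$, and
their localization times $T^*$ and $T$ satisfy $T\leq T^*\leq T+1$.
Indeed, an edge determines its end node, and in an observable coloring
a node and the next color determine the next edge. The bounds
\eqref{eq-range} apply to node colorings too, since these are special
edge colorings.
\end{proof}

In the graphs of Theorem \ref{theo-rings} with $k\geq4$, a spare color
does not remove the quadratic delay. The graphs of our reduction behave
in the opposite way.

\begin{corr}\label{cor-spare}
For every $k\geq2$ there are strongly connected graphs $G$, with an
arbitrarily large number $n$ of nodes, such that $T_k(G)=\Theta(n^2)$
and $T_{k+1}(G)=O(\log n)$.
\end{corr}

\begin{proof}
Apply the construction of Theorem \ref{theo-main} to the complete graph
on four vertices. The proof works with any larger value of $h$, and it
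gives $T_k(G)=\Theta(n^2)$. Now color the counter as in the fast
completion and the other free edges as in the slow one, and delete the
gate. No edge leaves $o$ any more, so no bad word can be read from $o$.
The analysis of the fast completion applies and gives localization time
$O(\log h)$. We conclude by Theorem \ref{theo-force}(b).
\end{proof}

\section{Conclusion and future work}\label{sec-conc}

We have shown that the quadratic bound on the localization time remains
tight when the designer chooses the colors. We have also shown that,
for strongly connected graphs with a fixed number of colors and a
supplied observable coloring, the best polynomial-time approximation
ratio is $\Theta(n^2/\log n)$ unless P$=$NP.

Several questions remain. Our reduction needs the number of colors to
be respected exactly, as Corollary \ref{cor-spare} shows. Is the problem
still hard when the algorithm may use a few more colors than the
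optimum to which it is compared? How far can the bound
$\lfloor3k/2\rfloor$ of Theorem \ref{theo-rings} be raised? Finally, our
lower bounds use the fact that observable colorings are deterministic.
Partly observable colorings need not be, and we do not know how well
their localization time can be approximated.

\end{document}
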